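# How Many Commitments Reveal a Follower? A Cube-Root Law for Strategic Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who learns the reward of a boundedly rational follower must keep each test policy in place until the follower adapts, so distinct policies are costly. Bergerault, Kone and Ramponi (2026) show that one policy may not identify a linear reward well enough to act on, even with unlimited data. Exact recovery can take $m$ policies, one per leader action. We determine, up to logarithmic factors, how many policies are needed to find an $\varepsilon$-optimal commitment. Let $n$ be the number of follower actions, $\eta$ the inverse temperature, $S$ the bound on the reward parameter, and $T=(\eta S/\varepsilon)^2$. Once $\eta S$ is at least logarithmic in the size of the game, the worst-case number is
$$\min\{m,\ nT,\ m^{1/3}T^{2/3}\}.$$
Two batches of policies attain it. With a single random batch the last term becomes $\sqrt{mT}$, and without randomness almost $m$ policies are necessary. For $d$-dimensional features, the cube-root upper bound also holds with $d$ in place of $m$.

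## 1 Introduction

In a Stackelberg game, the follower responds to the leader's mixed strategy. For that to happen the strategy must be announced or observed for some time, as with a patrol schedule or an audit policy. Recording one more response to a standing policy is then much cheaper than installing a new policy.

Bergerault, Kone and Ramponi (2026), henceforth BKR, study inverse reinforcement learning in such games. They ask only for *strategic identifiability*: the leader should lose little by optimizing against the learned reward. They prove that one policy can be insufficient, however long it is observed. Their algorithm goes to the other extreme, and may change policy after every observation. This leaves a basic question open:

> *how many distinct policies must a leader commit to before it can act near-optimally?*

Exact identification can require $m$ policies, where $m$ is the number of leader actions. It is not evident that the strategic objective is any cheaper, since a single overlooked action may be the best one. Nor does the failure of one policy show that policies should be chosen adaptively.

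We show that the strategic objective is polynomially cheaper, and that randomness and adaptivity each account for a polynomial part of the saving.

| Choice of policies | Worst-case number of policies |
|---|---|
| Deterministic, adaptive or not | between $(1-100/T)\,m$ and $m$ |
| Random, drawn in advance | $\tilde\Theta\big(\min\{m,\ nT,\ m^{1/2}T^{1/2}\}\big)$ |
| Random and adaptive | $\tilde\Theta\big(\min\{m,\ nT,\ m^{1/3}T^{2/3}\}\big)$ |

When $T$ is polylogarithmic and $n\ge\sqrt m$, the three rows are of order $m$, $m^{1/2}$ and $m^{1/3}$, up to logarithms.

**Contributions**

- We prove the three lower bounds (Lemma 2 and Theorem 1). They hold even if the learner sees exact response distributions and has a single, known objective.
- We give matching algorithms (Theorem 2). The adaptive one uses two batches, so further adaptivity saves at most logarithmic factors in the worst case. The learned reward is good for all leader objectives simultaneously.
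- We show that $\tilde O(d^{1/3}T^{2/3})$ policies suffice for $d$-dimensional features (Theorem 3), and that all upper bounds hold with sampled responses (Proposition 1).

**Related work** The closest result is that of Wu et al. (2022): $m$ logit response distributions are sufficient, and in general necessary, for exact recovery of the follower's payoffs up to row shifts. For security games, Haghtalab et al. (2016) show that three suffice. We go below $m$ for arbitrary features, using only the norm bounds in BKR's model.

For $n=2$ a response is a scalar linear measurement, and the advantage of randomization is classical (Mathé, 1991; Heinrich, 1992). To our knowledge, the dependence on $n$, the square-root and cube-root laws, and the resulting adaptivity gap are new. Appendix A gives further comparisons and credits the techniques we use.

## 2 Preliminaries and formal setup

**Notation** Vector norms are Euclidean unless indicated. For a matrix $X$, we write $X_b$ for a column and $X_J$ for the submatrix with columns in $J$. The norms $\|X\|_{\max}$, $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_*$ are the entrywise maximum, operator, Frobenius and nuclear norms. The logistic function is $\sigma(z)=1/(1+e^{-z})$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(mn)$.

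### 2.1 Modeling assumptions

We use BKR's model. The leader has actions $\mathcal A$ and the follower has actions $\mathcal B$, with $|\mathcal A|=m\geq 2$ and $|\mathcal B|=n\ge2$. The leader's reward $r_1$ is known, and $R_{\max}=\|r_1\|_{\max}$.

**Assumption 1 (Linear rewards).** The follower's reward is $r_2(a,b)=\langle\phi(a,b),\omega\rangle$. The features $\phi(a,b)\in\mathbb R^d$ are known and have norm at most $1$. The parameter $\omega$ is unknown and has norm at most $S$.

**Assumption 2 (Logit response).** For a known $\eta>0$, the response to $\mu\in\Delta(\mathcal A)$ is
$$\nu_\mu(b)\propto\exp\Big(\eta\sum_a\mu(a)r_2(a,b)\Big).$$

### 2.2 Learning objective

Let $J_\omega(\mu)=\sum_{a,b}\mu(a)\nu_\mu(b)r_1(a,b)$ and $\operatorname{SubOpt}_\omega(\mu)=\max_{\mu'}J_\omega(\mu')-J_\omega(\mu)$.

A learner deploys at most $k$ policies, observes the distribution $\nu_\mu$ for each, and outputs $\hat\mu$. It *succeeds* if, for every $\|\omega\|\le S$,
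$$\mathbb P\big(\operatorname{SubOpt}_\omega(\hat\mu)\le\varepsilon R_{\max}\big)\ge 2/3 .$$
We distinguish three ways of choosing the deployed policies:

- A *deterministic* learner chooses each policy as a function of earlier responses.
- An *oblivious* learner draws its whole list at random before seeing any response.
- An *adaptive* learner may use both randomness and earlier responses.

**Definition 1 (Policy complexity).** Fix $\eta,S,\varepsilon$. We denote by $k^{\rm det}$, $k^{\rm obl}$ and $k^{\rm ad}$ the least $k$ for which a learner of the corresponding type succeeds in each game with at most $m$ leader actions and $n$ follower actions, of any feature dimension.

Throughout, we write
$$L=\eta S,\qquad T=(L/\varepsilon)^2,\qquad \gamma=\varepsilon/(8L),$$
and assume $T\ge1$.

## 3 On the number of policies needed for identifiability

Fix $b_0\in\mathcal B$. Put $\theta=\omega/S$ and $f_{ab}=(\phi(a,b)-\phi(a,b_0))/2$, both of norm at most $1$. Let $F_b\in\mathbb R^{m\times d}$ have rows $f_{ab}^\top$, and let $R(x)\in\mathbb R^{m\times n}$ have columns $F_bx$. With $R=R(\theta)$,
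$$\log\frac{\nu_\mu(b)}{\nu_\mu(b_0)}=2L\,(\mu^\top R)_b. \tag{1}$$
A *query* is a vector $q\in\mathbb R^m$, and its *answer* is $q^\top R$.

**Lemma 1 (Reduction to matrix recovery).** *Any $k$ queries can be answered with $k+1$ policies. From a matrix $\hat R$ with $\|\hat R-R\|_{\max}\le\gamma$, one can compute $\hat\omega$ such that, for every $r_1$, every maximizer $\hat\mu$ of $J_{\hat\omega}$ has $\operatorname{SubOpt}_\omega(\hat\mu)\le\varepsilon R_{\max}$.*

**Deterministic policies.** BKR's obstruction for one policy persists until nearly all $m$ directions have been tested.

**Lemma 2.** *If $\varepsilon\le1/50$, then $(1-100/T)\,m\le k^{\rm det}\le m$.*

**Random policies.** A reward cannot be tailored to lie in the kernel of random policies. It can, however, contain many small entries that are irrelevant to the leader but mask the one entry that matters. This gives our main lower bound, proved in Appendix B.

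**Theorem 1 (Minimax lower bounds).** *There is an absolute constant $c>0$ such that, if $m\ge200$, $\varepsilon\le1/50$ and $L\ge3\log\min\{m,n\}$, then*
$$k^{\rm obl}\ge\frac{c}{\log^4m}\min\{m,\ nT,\ \sqrt{mT}\},\qquad k^{\rm ad}\ge\frac{c}{\log^4m}\min\{m,\ nT,\ (mT^2)^{1/3}\}.$$

The condition on $L$ lets the follower concentrate its response on a few actions. The bounds also apply to learners that see only sampled actions, since samples can be simulated from $\nu_\mu$.

## 4 Active identification with few policies

### 4.1 Combining deflation and column selection

There are two simple ways to estimate a column of $R$ entrywise. Queries tailored to $F_b$ need $\tilde O(T)$ policies, but serve only column $b$. Standard Gaussian queries serve all columns at once, but $k$ of them leave a variance of order $\|R_b\|^2/k$, which can be $m/k$. We show that a few tailored columns make the shared queries accurate for all the others.

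First we subtract the part of $\theta$ that random queries reveal exactly. Let $G_0,G_1$ be independent $k\times m$ standard Gaussian matrices, and let $g_1,\dots,g_k$ be the rows of $G_1$. Define
$$V_0=\operatorname{span}\{F_b^\top g: b\in\mathcal B,\ g\text{ a row of }G_0\},\qquad V_i=V_{i-1}+\operatorname{span}\{F_b^\top g_i:b\in\mathcal B\}.$$
Let $x_i$ be the projection of $\theta$ onto $V_i^\perp$, and set
$$\bar x=\frac1k\sum_{i=0}^{k-1}x_i,\qquad X=R(\bar x). \tag{2}$$
Querying the rows of $G_0$ and $G_1$ determines every $\theta-x_i$, and hence $\theta-\bar x$. So $R-X$ is known, and every query to $R$ is also a query to the residual $X$.

**Lemma 3 (Structure of the residual).** *Let $k\ge3$ and $1\le N\le k$.*

*(a) With probability at least $1-ne^{-k/8}$, we have $\|F_bx\|\le4\sqrt{m/k}\,\|x\|$ for all $b$ and all $x\perp V_0$.*

*(b) On that event, $\ \mathbb E\big[\max_{|J|\le N}\|X_J\|_*^2\ \big|\ G_0\big]\le18Nm/k$.*

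Part (a) gives $\|X_J\|_F^2\le16Nm/k$. Part (b), the main step, gives the same order for the squared nuclear norm, which could otherwise be $N$ times larger.

> **Proof roadmap**
>
> (i) *Deflation.* By Lemma 3(b), the residual cannot have $N$ nearly orthogonal columns of squared length much above $m/(Nk)$.
>
> (ii) *Selection.* Hence at most $N$ columns approximate all others, with bounded coefficients and squared error $O(m/(Nk))$. A Gaussian sketch finds them.
>
> (iii) *Estimation.* Tailored queries learn the selected columns at cost $\tilde O(NT)$. Shared queries learn the remainders with variance $O(m/(Nk^2))$.
>
> Setting $k\approx NT$ and $m/(Nk^2)\approx1/T$ gives $k^3\approx mT^2$.

### 4.2 A two-batch algorithm

**Algorithm 1 (Two-batch recovery).**

*Input:* an integer $p$ with $2000\log n\le p\le m$, and a number of trials $t$. Set
$$N=\lceil16(m/p)^{1/3}\rceil,\qquad k=Np,\qquad\lambda=\frac{2000\,m}{Nk}.$$

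*First batch*

1. Query the rows of independent $k\times m$ standard Gaussian matrices $G_0,G_1,G_2$. With $X$ as in (2), compute $Y=G_2X/\sqrt k$.
2. Start from $J=\emptyset$. While $|J|<N$ and some $b\notin J$ has $Y_b^\top(\lambda I+Y_JY_J^\top)^{-1}Y_b>1$, add one such $b$ to $J$.
3. For each $b$, let $c_b\in\mathbb R^J$ minimize $\|Y_b-Y_Jc\|^2+\lambda\|c\|^2$.

*Second batch, made of $t$ independent trials*

4. In each trial, draw $\xi_{ji}\sim\mathcal N(0,I_d)$ for $j\in J$ and $i\le p$, and draw $g'_1,\dots,g'_k\sim\mathcal N(0,I_m)$. Query every $q_{ji}=(F_j^\dagger)^\top\xi_{ji}$ and every $g'_i$. Form
$$\hat R_b=(R-X)_b+\sum_{j\in J}\frac{c_{bj}}p\sum_{i=1}^p(q_{ji}^\top X_j)\,F_j\xi_{ji}+\frac1k\sum_{i=1}^kg'_i\,g_i'^\top(X_b-X_Jc_b). \tag{3}$$

*Output:* the entrywise median of the $t$ estimates.

Algorithm 1 and two simplifications of it match Theorem 1.

**Theorem 2.** *For all $m,n\ge2$ and $T\ge1$,*
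$$k^{\rm obl}=O\big(\min\{m,nT,\sqrt{mT}\}\log^2(mn)\big),\qquad k^{\rm ad}=O\big(\min\{m,nT,(mT^2)^{1/3}\}\log^2(mn)\big).$$
*The adaptive learner uses at most two batches. Both learners find $\hat R$ with $\|\hat R-R\|_{\max}\le\gamma$ with probability at least $0.8$, without using $r_1$.*

A leader may have far more actions than there are features. The game behind Lemma 2 has $d=m$, so deterministic learners can need almost $d$ policies. Adaptive learners again need only a cube root.

**Theorem 3 (Low-dimensional features).** *In every game with $d$-dimensional features, an adaptive learner achieves the same guarantee with $O\big((dT^2)^{1/3}\log^3(mn)\big)$ policies, in $O(\log(mn))$ batches.*

Exact observation of $\nu_\mu$ is not essential.

**Proposition 1 (Sampled responses).** *Theorems 2 and 3 hold, with success probability $2/3$, when the learner sees only $O(m^6n^4e^{2L}/\varepsilon^2)$ independent follower actions per policy.*

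**Remark 1.** The factor $e^{2L}$ also appears in BKR's warm-up. The polynomial factor is not optimized and is much larger than theirs: our algorithms save policies, not samples. They improve on exact recovery when $T$ is small compared with $\min\{m,d\}$.

The proofs for this section are in Appendix C.

## 5 Conclusion

Strategic identification of a linear logit follower takes polynomially fewer policies than exact identification. At polylogarithmic $T$, with many follower actions, randomness lowers the exponent of $m$ from $1$ to $1/2$. A second batch lowers it to $1/3$, and no further adaptivity lowers it again.

**Future directions** Our bounds are tight in $m$, $n$ and $T$, but not in $d$. At polylogarithmic $T$, the adaptive hard instance has $d=\tilde O(m^{4/3})$. Together with Theorem 3, this places the optimal exponent of $d$ between $1/4$ and $1/3$. The best trade-off between policies and samples is also open.

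# Appendix

## A Previous work

**Learning in Stackelberg games** BKR, Chen et al. (2023) and Zhang (2026) measure sub-optimality or regret against a logit follower in terms of interaction rounds. Bacchiocchi et al. (2024) count queries to a perfectly rational follower. Wu et al. (2022) use our exact-response oracle, for payoff matrices with entries in $[0,1]$. Our savings rely on the Euclidean bound in Assumption 1, which their model does not impose.

**Recovery from linear measurements** The tailored estimator in (3) is the Gaussian method of Mathé (1991). Kunsch and Wnuk (2024) study adaptivity, and Krieg (2026) studies optimization, with scalar measurements. Here one query measures $n$ columns, each with its own geometry. Amsel et al. (2025) learn $d$-dimensional linear matrix families in Frobenius norm, using $\tilde O(\sqrt d)$ two-sided or $O(d)$ one-sided products. Our queries are one-sided, and our error is additive and entrywise.

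**Techniques** Deflating before sketching is the idea behind Hutch++ (Meyer et al., 2021). Lemma 3(a) is a standard consequence of Gordon's theorem. Lemma 3(b) tracks the progress of random projections, as in the analysis of randomized Kaczmarz (Strohmer and Vershynin, 2009). Column selection uses the elliptical potential argument (Abbasi-Yadkori et al., 2011). Averaging a divergence over the location of a hidden signal is standard in adaptive sensing (Arias-Castro et al., 2013). In our lower bound the answers are exact, so the masking noise has to be built into the reward.

## B Hardness results

We use $|\sigma(z)-\frac12|\le |z|/4$ for all $z$, and $\sigma(z)\ge\frac12+z/5$ for $z\in[0,1]$. Facts 1–5 are stated in Appendix D.

### B.1 Deterministic policies

*Proof of Lemma 2.* The $m$ pure policies reveal $R$, which gives the upper bound.

For the lower bound, take BKR's hard instance: $\mathcal B=\{+,-\}$, $\phi(a,+)=e_a$, $\phi(a,-)=0$ and $r_1=\mathbf 1\{b=+\}$. Then $J_\omega(\mu)=\sigma(\eta\langle\mu,\omega\rangle)$.

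Let $1\le k<(1-100/T)m$, and let $\mu_1,\dots,\mu_k$ be the policies deployed when $\omega=0$. The projector $P$ onto their orthogonal complement has trace at least $m-k$, so $P_{aa}>100/T$ for some $a$. Put $\omega=SPe_a/\|Pe_a\|$.

The parameters $\omega$ and $-\omega$ produce the same observations as $0$. We have $\eta\omega_a=L\sqrt{P_{aa}}>10\varepsilon$ and $J_{-\omega}(\mu_1)=\frac12$. Since $J_\omega+J_{-\omega}\equiv1$, every $\mu$ satisfies
$$\operatorname{SubOpt}_\omega(\mu)+\operatorname{SubOpt}_{-\omega}(\mu)>\sigma(10\varepsilon)-\tfrac12\ge2\varepsilon .$$
So the success probability is at most $1/2$ under one of the two parameters. ∎

### B.2 Noise that few policies cannot cancel

For the rest of Appendix B, replace $m$ by $\lfloor m/2\rfloor$. Thus $m\ge100$, and we may use $2m$ leader actions. Fix integers $1\le h\le\min\{m,n/2\}$ and $1\le k\le m$.

We identify $m\times h$ matrices with vectors by stacking columns. For $M\in\mathbb R^{m\times k}$ with orthonormal columns, write $Q=I_h\otimes M$. We treat two cases together:

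- In the *adaptive case*, $s=hk$ and $[B]=B$.
- In the *oblivious case*, $s=k$, and $[B]$ keeps the $h$ diagonal $k\times k$ blocks of $B$ and sets the rest to zero.

**Lemma 4 (Masking at one scale).** *There is an absolute constant $C\ge1$ such that, for every integer $D\ge Cs\log m$, there are $w_1,\dots,w_D\in\{\pm1\}^{mh}$ with the following property. Let $A=\sum_jw_jw_j^\top$. For every $M$, the matrix $[Q^\top AQ]$ has at most $Cmk\log m/D$ eigenvalues below $D/4$.*

*Proof.* Let $r=\lfloor Cmk\log m/D\rfloor+1$. We may assume $r\le hk$. Draw all signs independently and uniformly.

Suppose that some $M$ gives $r$ eigenvalues below $D/4$, and collect orthonormal eigenvectors in $V\in\mathbb R^{hk\times r}$. In the oblivious case, choose each eigenvector inside one block. In both cases, each column of $V$ is supported on one of at most $h$ prescribed sets of size $s$. The rank-$r$ projector $\Pi=QVV^\top Q^\top$ then satisfies
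$$\sum_jw_j^\top\Pi w_j<rD/4.$$

Let $\delta=1/(16m^2)$. The admissible matrices $M$ and $V$ have Frobenius $\delta$-nets, made of admissible matrices, of sizes at most $(1+2\sqrt k/\delta)^{mk}$ and $h^r(1+2\sqrt r/\delta)^{sr}$. The product is at most $\exp(C'(mk+sr)\log m)$ for an absolute constant $C'$.

Moving to the nearest net point changes $\Pi$ by at most $4\delta$ in operator norm. It therefore changes the sum by at most $4\delta mhD\le D/4$. So some net point has sum at most $rD/2$.

By Fact 5, applied to $I_D\otimes\Pi$, this has probability at most $2e^{-c_0rD}$ at each net point. Since $rD\ge\frac C2(mk+sr)\log m$, the union bound is less than $1$ for large $C$. ∎

We now superpose these constructions over dyadic scales. Set
$$T'=\min\{T,m\},\qquad\beta=\varepsilon\sqrt{T'}/20,\qquad D_i=2^i\lceil C(s+T')\log m\rceil .$$
Let $\ell\ge1$ be least with $D_{\ell-1}>Cmk\log m$, so that $\ell=O(\log m)$. For $0\le i<\ell$, take $w_{ij}$ and $A_i$ from Lemma 4 with $D=D_i$. Define
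$$u_{ab}=\Big(\frac{w_{ij}(a,b)}{\sqrt{\ell D_i}}\Big)_{i,j},\qquad\zeta=\Big(\frac{\beta\,g_{ij}}{\sqrt{\ell D_i}}\Big)_{i,j},\qquad W_{ab}=\langle u_{ab},\zeta\rangle,$$
where the $g_{ij}$ are independent standard Gaussians. Then $\|u_{ab}\|=1$, $\mathbb E\|\zeta\|^2=\beta^2\le L^2/400$, and $W$ has covariance
$$\Sigma=\sum_i\frac{\beta^2}{\ell^2D_i^2}A_i.$$

Each entry of $W$ has variance at most $2\beta^2/D_0\le\varepsilon^2/(200\log m)$. Markov's inequality and a Gaussian union bound give
$$\mathbb P\big(\|\zeta\|\le L/2,\ \|W\|_{\max}\le\varepsilon/2\big)\ge1-0.01-2m^{-23}\ge0.98. \tag{4}$$

Let $B=[Q^\top\Sigma Q]$ and $\tau_i=\beta^2/(4\ell^2D_i)$. By Lemma 4 and monotonicity of eigenvalues, $B$ has at most $Cmk\log m/D_i$ eigenvalues below $\tau_i$. In particular, it has none below $\tau_{\ell-1}$. Grouping the eigenvalues by these thresholds gives, for every $M$,
$$\operatorname{tr}B^{-1}\le\frac{hk}{\tau_0}+\sum_{i=0}^{\ell-2}\frac{Cmk\log m}{D_i\,\tau_{i+1}}\le\frac{4\ell^2}{\beta^2}\big(hkD_0+2C\ell mk\log m\big). \tag{5}$$

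### B.3 The hard instance

**Definition 2 (Hard instance).** The leader has *arms* $a\in\{1,\dots,m\}$ and *selectors* $\mathsf s_1,\dots,\mathsf s_h$. The follower has actions $(b,+)$ and $(b,-)$ for $b\le h$. The leader earns $1$ if the sign is $+$, and $0$ otherwise. The features are
$$\phi(a,(b,+))=\tfrac1{\sqrt2}(u_{ab},e_{ab},0),\qquad\phi(\mathsf s_b,(b,\pm))=(0,0,1),$$
and all other features are zero. With $\alpha=50\varepsilon\le1$ and $(a^*,b^*)$ uniform and independent of $\zeta$, the parameter is
$$\eta\omega=\big(\sqrt2\,\zeta,\ \sqrt2\,\alpha e_{a^*b^*},\ 2\log h\big).$$
In the oblivious case, replace $u_{ab}$ by $e_b\otimes u_{ab}$ and $\zeta$ by $e_{b^*}\otimes\zeta$.

The hypothesis of Theorem 1 gives $L\ge3\log(2h)\geq 2+3\log h$. On the event in (4), we thus have $\|\eta\omega\|^2\le L^2/2+2+4\log^2h\le L^2$, so $\omega$ is admissible.

Let $Z_{ab}=\eta r_2(a,(b,+))$. In the adaptive case, $Z=W+\alpha e_{a^*b^*}$. In the oblivious case the same holds in column $b^*$, and the other columns vanish.

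**Lemma 5 (A good commitment finds the arm).** *On the event in (4), $\operatorname{SubOpt}_\omega(\mu)\le\varepsilon$ implies $\mu(a^*)>1/10$.*

*Proof.* Put $z_b=\sum_a\mu(a)Z_{ab}$, summing over arms. Then
$$J_\omega(\mu)=\sum_b\pi_b\,\sigma(z_b),\qquad\pi_b\propto h^{2\mu(\mathsf s_b)}(1+e^{z_b}).$$
Recall that $\|W\|_{\max}\le\alpha/100$. If $\mu(a^*)\le1/10$, then every $z_b\le0.11\alpha$, so $J_\omega(\mu)\le\frac12+0.0275\alpha$.

Now mix $a^*$ and $\mathsf s_{b^*}$ equally. Then $z_{b^*}\ge0.495\alpha$, and $|z_b|\le\alpha/200$ for $b\ne b^*$. Hence $\pi_{b^*}\ge h/(2h-1)\ge\frac12$, and the value is at least
$$\tfrac12+0.0495\alpha-\alpha/800>\tfrac12+0.048\alpha.$$
The gap between the two values exceeds $\alpha/50=\varepsilon$. ∎

### B.4 Proof of Theorem 1

Suppose that a learner succeeds with $k$ policies. Extend it arbitrarily to inadmissible parameters, keeping its type and budget.

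The response to $\mu$ is determined by $\mu$ and $q^\top Z$, where $q$ is the restriction of $\mu$ to the arms. We reveal $q^\top Z$ to the learner. By orthogonalizing and padding, we may assume that it uses exactly $k$ orthonormal vectors, the columns $q_1,\dots,q_k$ of $M$.

Let $\mathbb P_{ab}$ be the law of the transcript, including the learner's random seed, given $(a^*,b^*)=(a,b)$. Let $\mathbb P_{0b}$ be the same law with the term $\alpha e_{ab}$ removed from $Z$.

*Indistinguishability.* We claim that
$$\mathrm{KL}(\mathbb P_{0b}\,\|\,\mathbb P_{ab})=\frac{\alpha^2}2\,\mathbb E_{0b}\big[e_{ab}^\top QB^{-1}Q^\top e_{ab}\big]. \tag{6}$$
In the oblivious case, condition on the seed. Then $M$ is fixed, and (6) is the divergence between two Gaussians in column $b$ with equal covariance.

In the adaptive case, fix the seed and the first $i-1$ answers. These fix $q_1,\dots,q_i$. By induction, the conditional law of $Z$ is its Gaussian law conditioned on the observed linear equations. The $i$-th answer is therefore conditionally Gaussian, with the same covariance under both hypotheses.

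That covariance and the difference of the two means depend only on $q_1,\dots,q_i$. So the conditional divergence is a function $\kappa_i(q_1,\dots,q_i)$, and the chain rule gives $\mathrm{KL}=\mathbb E_{0b}\sum_i\kappa_i$. Applied to a fixed sequence of queries, the same chain rule identifies $\sum_i\kappa_i$ with the divergence between $\mathcal N(0,B)$ and $\mathcal N(\alpha Q^\top e_{ab},B)$. This proves (6).

In both cases, the law of $M$ under $\mathbb P_{0b}$ does not depend on $b$. Average (6) over $(a,b)$, and use $Q^\top Q=I$, the bound (5), and $\alpha^2/\beta^2=10^6/T'$. This gives
$$\overline{\mathrm{KL}}=\frac{\alpha^2}{2mh}\,\mathbb E\operatorname{tr}B^{-1}\le C''\log^4m\,\Big(\frac{ks}{mT'}+\frac km+\frac k{hT'}\Big) \tag{7}$$
for an absolute constant $C''$.

*Performance implication.* By (4) and Lemma 5, $\mathbb P_{ab}(\hat\mu(a)>1/10)\ge\frac23-0.02$. At most ten arms can have mass above $1/10$. Pinsker's and Jensen's inequalities therefore give
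$$\tfrac23-0.02\le\tfrac{10}m+\sqrt{\overline{\mathrm{KL}}/2},$$
so $\overline{\mathrm{KL}}\ge\frac12$. One of the three terms in parentheses in (7) must then be $\Omega(\log^{-4}m)$.

In the oblivious case, this yields $k=\Omega(\min\{\sqrt{mT'},m,hT'\}/\log^4m)$. Taking $h=\min\{m,\lfloor n/2\rfloor\}$ proves the first bound.

In the adaptive case, it yields $k=\Omega(\min\{\sqrt{mT'/h},m,hT'\}/\log^4m)$. Take $h=\min\{\lfloor n/2\rfloor,\lfloor(m/T')^{1/3}\rfloor\}$. The minimum is then $hT'$, which is at least a constant times $\min\{m,nT,(mT^2)^{1/3}\}$. ∎

## C Analysis of the algorithms

### C.1 Reduction to matrix recovery

*Proof of Lemma 1.* Deploy the uniform policy $u$. Given a query $q$, let $q_\perp$ be its component orthogonal to $u$. If $q_\perp\neq0$, deploy the policy $u+q_\perp/(m\|q_\perp\|)$. Equation (1) and linearity then give $q^\top R$.

Next, let $\hat\theta$ minimize $\|\hat R-R(\hat\theta)\|_{\max}$ over the unit ball, and put $\hat\omega=S\hat\theta$. Then $\|R(\hat\theta)-R\|_{\max}\le2\gamma$. For every $\mu$, the two logit vectors in (1) thus differ by some $v$ with $\|v\|_\infty\le4L\gamma$.

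Along the segment between them, the derivative of the softmax has $\ell_1$ norm $\mathbb E_\nu|v-\mathbb E_\nu v|\le\sqrt{\operatorname{Var}_\nu v}\le\|v\|_\infty$, as in BKR's transfer lemma. Hence $|J_\omega-J_{\hat\omega}|\le4L\gamma R_{\max}$ everywhere, and $\operatorname{SubOpt}_\omega(\hat\mu)\le8L\gamma R_{\max}=\varepsilon R_{\max}$. ∎

### C.2 Structure of the residual

*Proof of Lemma 3.* (a) Put $\rho=4\sqrt{m/k}$ and $\mathcal X_b=\{F_bx/\rho:\|x\|\le1,\ \|F_bx\|=\rho\}$. If this set is nonempty, its Gaussian width is at most
$$\mathbb E\|F_b^\top g\|/\rho\le\sqrt m/\rho=\sqrt k/4.$$
If a unit vector $x\perp V_0$ has $\|F_bx\|>\rho$, then rescaling it gives a point of $\mathcal X_b\cap\ker G_0$. Apply Fact 2 and a union bound over $b$.

(b) Define the seminorm $\|x\|_{(N)}=\max_{|J|\le N}\|R(x)_J\|_*$. Fix $i\in\{1,\dots,k\}$, and let $\mathbb E_i$ denote expectation given $G_0,g_1,\dots,g_{i-1}$. By duality, choose $J$ with $|J|\le N$ and $U\in\mathbb R^{m\times J}$ with $\|U\|_{\rm op}\le1$ such that
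$$\langle U,R(x_{i-1})_J\rangle=\|x_{i-1}\|_{(N)}.$$
Define a random vector $v\in V_0^\perp$ by
$$\langle v,x\rangle=g_i^\top R(x)_J\,U^\top g_i\qquad\text{for all }x\in V_0^\perp .$$
Since $g_i^\top R(x_i)=0$, we have $\langle v,x_i\rangle=0$.

We bound the mean and the variance of $v$. By (a), for every unit vector $x\perp V_0$,
$$\mathbb E_i\langle v,x\rangle=\langle U,R(x)_J\rangle\le\|U\|_F\|R(x)_J\|_F\le4N\sqrt{m/k}.$$
As $N\le k$, this gives $\|\mathbb E_iv\|^2\le16Nm$. For an orthonormal basis $(y_l)$ of $V_0^\perp$, Fact 1 gives
$$\mathbb E_i\|v-\mathbb E_iv\|^2\le2\sum_l\|R(y_l)_JU^\top\|_F^2\le2\sum_{b\in J}\|F_b\|_F^2\le2Nm.$$
Thus $\mathbb E_i\|v\|^2\le18Nm$, and by Cauchy–Schwarz,
$$\|x_{i-1}\|_{(N)}^2=\big(\mathbb E_i\langle v,x_{i-1}-x_i\rangle\big)^2\le18Nm\;\mathbb E_i\|x_{i-1}-x_i\|^2 .$$
The spaces $V_i$ are nested, so $\sum_i\|x_{i-1}-x_i\|^2\le\|\theta\|^2\le1$. Sum over $i$, take expectations given $G_0$, and use the convexity of $\|\cdot\|_{(N)}^2$. ∎

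### C.3 Guarantee for the two-batch algorithm

**Lemma 6 (One trial).** *Given the first batch, each entry of $\hat R-R$ in (3) is a centered quadratic form in the Gaussians of that trial. With probability at least $0.9$ over the first batch, all these forms have variance at most $4/p$.*

*Proof.* Let $\Pi_j=F_j^\dagger F_j$. Entry $a$ of $(q_{ji}^\top X_j)F_j\xi_{ji}$ equals $\langle\xi_{ji},\Pi_j\bar x\rangle\langle f_{aj},\xi_{ji}\rangle$. It has mean $X_{aj}$, and by Fact 1 its variance is at most $2$. Likewise, for a fixed vector $y$, entry $a$ of $g'g'^\top y$ has mean $y_a$ and variance at most $2\|y\|^2$. This proves the first claim, and gives
$$\operatorname{Var}\hat R_{ab}\le\frac{2\|c_b\|^2}p+\frac{2\|X_b-X_Jc_b\|^2}k. \tag{8}$$

Consider the following two events:

1. $\|X_I\|_*^2\le360Nm/k$ for all sets $I$ of at most $N$ columns.
2. $\frac12\|Xc\|^2\le\|Yc\|^2\le2\|Xc\|^2$ for all $c$ with at most $N$ nonzero entries.

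By Lemma 3 and Markov's inequality, the first fails with probability at most $0.05+ne^{-k/8}$. For the second, apply Fact 3 with deviation $\sqrt k/10$ to at most $n^N$ subspaces, each of dimension at most $N\le k/100$. It fails with probability at most $2n^Ne^{-k/200}$. Since $k\ge2000N\log n$, both events hold with probability at least $0.9$. Assume that they do.

Each addition in step 2 more than doubles $\det(I+Y_JY_J^\top/\lambda)$. Applying $\log(1+z^2)\le z$ to the singular values of $Y_J/\sqrt\lambda$, we get
$$|J|\log2\le\frac{\|Y_J\|_*}{\sqrt\lambda}\le\frac{\sqrt2\,\|X_J\|_*}{\sqrt\lambda}\le\sqrt{\frac{720Nm}{k\lambda}}=0.6N.$$
So the loop ends with $|J|<N$. Hence $Y_b^\top(\lambda I+Y_JY_J^\top)^{-1}Y_b\le1$ for all $b\notin J$, and for $b\in J$ this holds automatically. The ridge regression identity now gives
$$\|Y_b-Y_Jc_b\|^2+\lambda\|c_b\|^2=\lambda\,Y_b^\top(\lambda I+Y_JY_J^\top)^{-1}Y_b\le\lambda .$$
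Thus $\|c_b\|\le1$, and by the second event $\|X_b-X_Jc_b\|^2\le2\lambda$. Finally,
$$\frac{4\lambda}k=\frac{8000\,m}{N^3p^2}\le\frac2p,$$
so the right side of (8) is at most $4/p$. ∎

*Proof of Theorem 2.* Take $p=\lceil\max\{16/\gamma^2,\ 2000\log n\}\rceil=O(T\log n)$. An unbiased trial with variance at most $4/p$ errs by more than $\gamma$ with probability at most $1/4$. By Hoeffding's inequality, the median of $t=O(\log(mn))$ trials is then within $\gamma$ in every entry, with probability at least $0.9$.

If $p>m$, use the $m$ pure policies, which is within both claimed bounds. Otherwise use the cheapest permitted option below.

- *Two batches.* Algorithm 1 makes at most $3k+2kt$ queries, with $k\le17(mp^2)^{1/3}$. Lemma 6 bounds the variance.
- *One batch, tailored queries only.* Use (3) with $X=R$, $J=\mathcal B$ and $c_b=e_b$, omitting the last sum. The variance is at most $2/p$, and there are $npt$ queries.
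- *One batch, shared queries only.* Take $k=\lceil3\sqrt{mp}\rceil$, query $G_0$, and use (3) with $X=R(x_0)$ and $J=\emptyset$. By Lemma 3(a) and (8), with probability at least $0.9$ the variance is at most $32m/k^2\le4/p$. There are $k(t+1)$ queries.

In the last two options, no query depends on an answer. Each option succeeds with probability at least $0.8$, and Lemma 1 concludes the proof. ∎

### C.4 Low-dimensional features

We run Algorithm 1 on $O(d)$ representative rows and extrapolate. Extrapolation controls only the average error over entries. Unbiasedness lets us certify which entries are accurate, and we repeat on the rest.

*Proof of Theorem 3.* Let $t=\lceil C_1\log(mn)\rceil$ for a large constant $C_1$, and let $p=\lceil\max\{180t/\gamma^2,\ 2000\log n\}\rceil$. Maintain a set $\mathcal E$ of unresolved entries $e=(a,b)$, initially all of them. Each phase has three steps.

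*Choosing rows.* Apply Fact 4 to the vectors $(f_e,1)/\sqrt{|\mathcal E|}$, for $e\in\mathcal E$. This gives weights $w_e\ge0$, at most $4(d+1)$ of them nonzero, with
$$\sum_ew_e\le9,\qquad H:=\sum_ew_ef_ef_e^\top\succeq\frac1{|\mathcal E|}\sum_{e\in\mathcal E}f_ef_e^\top .$$
Run the $t$ trials of Algorithm 1 on the rows that contain an entry of positive weight. If there are fewer than $p$ such rows, query them directly instead. Either way, the phase uses $O(t(dp^2)^{1/3})$ queries.

*Extrapolating.* From each trial $\hat R$, form
$$\tilde R_e=f_e^\top H^\dagger\sum_{e'}w_{e'}f_{e'}\hat R_{e'},\qquad e\in\mathcal E.$$
Every such $f_e$ lies in the range of $H$. So $\tilde R_e-R_e$ is a fixed linear combination of the errors of $\hat R$. Given the first batch of the phase, it is therefore a centered Gaussian quadratic form. Weighted least squares is an orthogonal projection in the $w$-weighted norm, so the lower bound on $H$ gives
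$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}(\tilde R_e-R_e)^2\le\sum_ew_e(\tilde R_e-R_e)^2\le\sum_ew_e(\hat R_e-R_e)^2. \tag{9}$$
On the good event of Lemma 6, the right side has expectation at most $36/p$.

*Certifying.* Let $I_e$ be the smallest interval containing the $t$ values of $\tilde R_e$. If its length is at most $\gamma$, record any point of it and remove $e$ from $\mathcal E$.

By Fact 1, $\mathbb P(R_e\notin I_e)\le2(59/60)^t$, whether or not the good event holds. The squared length of $I_e$ is at most twice the sum of the $t$ squared errors. By (9) and Markov's inequality, the expected fraction of $\mathcal E$ that survives the phase is at most
$$0.1+\frac{72t}{p\gamma^2}\le\frac12 .$$

After $\lceil\log_2(10mn)\rceil$ phases, $\mathcal E$ is empty with probability at least $0.9$. For large $C_1$, all intervals contain their targets with probability at least $0.9$. Since $p=O(T\log(mn))$, the query bound follows. ∎

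### C.5 Sampled responses

*Proof of Proposition 1.* We show that the algorithms tolerate a small fixed perturbation of $R$. We then hide the sampling error inside a random perturbation.

*Fixed perturbations.* Suppose that queries are answered according to $R+\Delta$, where $\|\Delta\|_F\le\gamma/(3\sqrt{mn})$. The matrix $(R+\Delta)/2$ has features $(f_{ab},e_{ab})/\sqrt2$ and parameter $(\theta,\Delta)/\sqrt2$, all of norm at most $1$. After multiplying $p$ by a constant, the trials of Appendix C.3 therefore estimate $R+\Delta$ with the same guarantees.

In Appendix C.4, keep the original features for choosing rows and extrapolating. By (9), the perturbation shifts each $\tilde R_e$ by at most $3\sqrt{mn}\,\|\Delta\|_F\le\gamma$. In all cases the final error is at most $2\gamma$, and we compensate by halving $\gamma$.

*Random perturbations.* Let $\Delta$ have independent $\mathcal N(0,\tau^2)$ entries, with $\tau=\gamma/(30mn)$. It meets the norm bound with probability at least $0.99$.

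Orthonormalize the queries as they are made, starting from $q_0=\sqrt m\,u$. There are at most $m$ resulting vectors $q_i$. Given the past, the answer to $q_i$ has law $\mathcal N(q_i^\top R,\tau^2I)$.

*Simulation.* Deploy $u$ and the policies $u+q_i/m$ for $i\ge1$, each $K$ times. Every response probability is at least $\pi=e^{-2L}/n$. Clip the empirical frequencies from below at $\pi$. Since $|\log y-\log z|\le|y-z|/\sqrt{yz}$, each log-probability is estimated with mean squared error at most $1/(K\pi)$. By (1), we obtain estimates $\hat y_i$ with
$$\mathbb E\|\hat y_i-q_i^\top R\|\le\frac{2m}L\sqrt{\frac n{K\pi}}.$$

Feed the algorithm $\hat y_i$ plus fresh $\mathcal N(0,\tau^2I)$ noise. Two Gaussians with this covariance and means $y,y'$ are within total variation distance $\|y-y'\|/(2\tau)$. Coupling the answers one at a time, the simulated run differs from the run on $R+\Delta$ with probability at most
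$$\frac{m^2}{L\tau}\sqrt{\frac n{K\pi}}.$$
This is at most $0.01$ for some $K=O(m^6n^4e^{2L}/\varepsilon^2)$. The success probability is then at least $0.8-0.02>2/3$. ∎

## D Useful results

**Fact 1 (Gaussian quadratic forms).** *Let $g$ be a standard Gaussian vector, $A$ a square matrix, and $U=g^\top Ag-\operatorname{tr}A$. Then $\mathbb EU=0$ and $\mathbb EU^2\le2\|A\|_F^2$. Both $\mathbb P(U\ge0)$ and $\mathbb P(U\le0)$ are at least $1/60$.*

*Proof.* Diagonalizing the symmetric part of $A$ gives $U=\sum_i\lambda_i(g_i^2-1)$ in law. Hence $v:=\mathbb EU^2=2\sum\lambda_i^2\le 2\|A\|_F^2$, and $\mathbb EU^4=3v^2+48\sum\lambda_i^4\le15v^2$. The case $v=0$ is trivial. Otherwise, Hölder's inequality gives $\mathbb EU_+=\frac12\mathbb E|U|\ge\sqrt{v/60}$. By Cauchy–Schwarz, $\mathbb P(U>0)\ge(\mathbb EU_+)^2/v\ge1/60$. The same argument applies to $-U$. ∎

**Fact 2 (Gordon, 1988).** *Let $G$ be a $k\times m$ standard Gaussian matrix, and let $\mathcal X$ be a nonempty closed subset of the unit sphere, with Gaussian width $w=\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle$. Then $\mathbb E\min_{x\in\mathcal X}\|Gx\|\ge\sqrt{k-1}-w$. In particular, if $k\ge3$ and $w\le\sqrt k/4$, Gaussian concentration gives $\mathbb P(\mathcal X\cap\ker G\ne\emptyset)\le e^{-k/8}$.*

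**Fact 3 (Davidson and Szarek, 2001).** *For $r\le k$ and $z>0$, all singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+z$ of $\sqrt k$, with probability at least $1-2e^{-z^2/2}$.*

**Fact 4 (Batson, Spielman and Srivastava, 2012).** *For finitely many vectors $v_i\in\mathbb R^r$, there are weights $w_i\ge0$, at most $4r$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum w_iv_iv_i^\top\preceq9\sum v_iv_i^\top$.*

**Fact 5 (Hanson–Wright; Rudelson and Vershynin, 2013).** *There is an absolute constant $c_0>0$ such that, for a vector $w$ of independent uniform signs and an orthogonal projector $\Pi$ of rank $r$, we have $\mathbb P(w^\top\Pi w\le r/2)\le2e^{-c_0r}$.*
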